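# A Direct Proof that the Kernel Conditional Stein Discrepancy Distinguishes Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Jitkrittum, Kanagawa and Schölkopf (2020): with $C_0$-universal kernels, the Kernel Conditional Stein Discrepancy between a model $p(y|x)$ and a data density $r(y|x)$ is zero exactly when the two agree for almost every $x$. We show that 1) the theorem reduces to one integration by parts and one triangle inequality on the joint space, with no conditional witness function, no injectivity theorem for integral operators, and no appeal to the unconditional case; 2) the argument covers all the operator-valued kernels of the original statement, omits one of its four assumptions, and weakens another to a first moment; and 3) this first moment cannot be dropped.

## 1 INTRODUCTION

A goodness-of-fit test for a conditional density model needs a population statistic that detects every wrong model. Jitkrittum et al. (2020) introduced such a statistic, the Kernel Conditional Stein Discrepancy (KCSD). Their Theorem 1 says that it vanishes exactly when the model is correct for almost every covariate. Both of their tests rest on this theorem, and it has since been used for calibration testing (Glaser et al., 2023).

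The existing proof works one covariate at a time. It attaches to each $x$ a Stein witness function in a reproducing kernel Hilbert space (RKHS). An injectivity theorem of Carmeli et al. (2010) shows that almost all witnesses vanish. A theorem of Chwialkowski et al. (2016), whose proof invokes the injectivity theorem again, then identifies the two densities. Matteucci and Kalinke (2026) extend the result to general domains by the same route. They assume that the witness is square integrable in $x$, and take the characterization at fixed $x$ as a hypothesis.

Other earlier work supplies ideas that we use. Rewriting a Stein discrepancy through the difference of two scores is due to Liu et al. (2016) and Chwialkowski et al. (2016). In the unconditional case, Barp et al. (2019, Proposition 1) require only that this difference be integrable, so that it defines a finite vector measure. Our removal of boundary terms at infinity is the Euclidean case of a theorem of Gaffney (1954); see Barp et al. (2024) for a version for Stein kernels. Approximating one variable at a time is a standard device on product spaces. The closest kernel result is that products of universal scalar kernels are universal (Szabó and Sriperumbudur, 2018, Theorem 5).

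In the present work, we combine these ideas on the joint space, without assuming any of the results just mentioned. The score difference defines a single vector measure in $(x,y)$. If the KCSD is zero, the definition of universality shows directly that this measure vanishes on every rectangle. Section 3 gives the complete proof and compares it with the earlier one. Section 4 shows that the remaining moment condition on the scores is needed.

## 2 BACKGROUND

This section fixes notation for the kernels (Section 2.1) and recalls the statement to be proved (Section 2.2).

### 2.1 UNIVERSAL KERNELS

Let $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^d$. Write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. Let $l$ be a real kernel on $\mathcal Y$ with RKHS $\mathcal F_l$, and put $\mathcal Z:=\mathcal F_l^d$. Let $K\colon\mathcal X\times\mathcal X\to\mathcal L(\mathcal Z)$ be an operator-valued kernel. Its RKHS $\mathcal F_K$ consists of functions $F\colon\mathcal X\to\mathcal Z$, and the operators $K_x\colon\mathcal Z\to\mathcal F_K$ satisfy $\langle F,K_xf\rangle_{\mathcal F_K}=\langle F(x),f\rangle_{\mathcal Z}$.

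A kernel is *$C_0$-universal* if its RKHS consists of continuous functions vanishing at infinity and is dense in $L^2(\mu)$ for every probability measure $\mu$. For $K$, this is the $L^2$ space of $\mathcal Z$-valued functions. We use two immediate consequences of the definition.

**Boundedness** Every function in either RKHS is bounded. By the uniform boundedness principle, there is $\kappa<\infty$ with $|f(y)|\le\kappa\|f\|_{\mathcal Z}$ for all $f\in\mathcal Z$ and $y\in\mathcal Y$. Each $F\in\mathcal F_K$ therefore gives a bounded continuous vector field
$$\phi_F(x,y):=F(x)(y)\in\mathbb R^d .$$

**Approximation** For any finite measure $\mu$, every bounded measurable function is an $L^1(\mu)$ limit of functions in the RKHS. Indeed, if $\mu\neq0$ we may normalize it, and then the $L^1$ norm is at most the $L^2$ norm.

### 2.2 KERNEL CONDITIONAL STEIN DISCREPANCY (KCSD)

**Problem Setting** Let $r_x$ be the law of the covariate, $r(y|x)$ the conditional density of the data, and $p(y|x)$ the model. We write $\mathbb E_{xy}$ for expectation under the joint law of the data, and $s_p:=\nabla_y\log p$ for the score. The notation $p\overset{r_x}{=}r$ means that $p(\cdot|x)=r(\cdot|x)$ for $r_x$-almost all $x$.

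The original theorem inherits its regularity conventions from the unconditional theory. We spell them out.

- **(C1)** $\mathcal Y$ is open and connected. The densities $p>0$ and $r\ge0$ are jointly measurable, and continuously differentiable in $y$.
- **(C2)** The kernel $l$ and its derivatives $\partial_{y_i}\partial_{y_i'}l$ are continuous.
- **(C3)** If $\mathcal Y\ne\mathbb R^d$, boundary terms vanish. That is, for $r_x$-almost all $x$, we have $\int_{\mathcal Y}\nabla_y\cdot\big(r(y|x)f(y)\big)\,dy=0$ for every $f\in\mathcal Z$ for which the integrand is integrable.

No boundary condition is assumed when $\mathcal Y=\mathbb R^d$. Section B (appendix) shows that the original statement fails without connectedness or without (C3). It also treats an $r$ that is merely differentiable.

Under (C2), each $h\in\mathcal F_l$ is continuously differentiable, $\partial_{y_i}l(y,\cdot)\in\mathcal F_l$, and $\partial_ih(y)=\langle h,\partial_{y_i}l(y,\cdot)\rangle_{\mathcal F_l}$ (Steinwart and Christmann, 2008, Lemma 4.34 and Corollary 4.36). This fact is already needed to define the statistic. It is the only result on kernels that our proof quotes.

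**The statistic** Define
$$\xi(x,y):=l(y,\cdot)\,s_p(y|x)+\nabla_yl(y,\cdot)\in\mathcal Z,\qquad G:=\mathbb E_{xy}K_x\xi(x,y).$$
The KCSD is $D_p(r):=\|G\|_{\mathcal F_K}^2$. The reproducing properties give
$$\langle F,K_x\xi(x,y)\rangle_{\mathcal F_K}=s_p\cdot\phi_F+\nabla_y\cdot\phi_F. \tag{1}$$

Theorem 1 of Jitkrittum et al. (2020) asserts the equivalence of $D_p(r)=0$ and $p\overset{r_x}{=}r$ under four assumptions:

- **(A1)** both kernels are $C_0$-universal;
- **(A2)** $\mathbb E_{y\sim r(\cdot|x)}|\nabla_y\log(p/r)|^2$ is $r_x$-essentially bounded;
- **(A3)** the witness $g(x):=\mathbb E_{y\sim r(\cdot|x)}\xi(x,y)$ satisfies $\int\|g(x)\|_{\mathcal Z}^2\,dr_x<\infty$;
- **(A4)** $\mathbb E_{xy}\|K_x\xi(x,y)\|_{\mathcal F_K}<\infty$.

## 3 A PROOF ON THE JOINT SPACE

In this section, we prove the following theorem. It contains the original one, since (A2) implies its second assumption by the Cauchy–Schwarz inequality.

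**Theorem 1** (The KCSD vanishes only for the correct model). *In the setting of Section 2.2, assume that*

1. *both kernels are $C_0$-universal;*
2. $\mathbb E_{xy}|\nabla_y\log(p/r)|<\infty$;
3. $\mathbb E_{xy}\|K_x\xi(x,y)\|_{\mathcal F_K}<\infty$.

*Then $D_p(r)=0$ if and only if $p\overset{r_x}{=}r$.*

*Proof.* Let $\lambda$ be the product of $r_x$ and Lebesgue measure on $\mathcal Y$, and put
$$w:=r\,s_p-\nabla_yr=-p\,\nabla_y(r/p).$$
Where $r>0$, we have $w=r\,\nabla_y\log(p/r)$. Where $r=0$, the ratio $r/p$ is minimal, so $w=0$. By assumption 2, the measure $d\mu:=|w|\,d\lambda$ is finite.

*Step 1: integration by parts.* Let $F\in\mathcal F_K$. By (1) and the product rule,
$$r\,\langle F,K_x\xi\rangle_{\mathcal F_K}=\phi_F\cdot w+\nabla_y\cdot(r\phi_F). \tag{2}$$
The left side is $\lambda$-integrable by assumption 3, and $\phi_F\cdot w$ is $\lambda$-integrable because $\phi_F$ is bounded. Hence the last term is $\lambda$-integrable, and so it is integrable in $y$ for $r_x$-almost all $x$.

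Its integral in $y$ is zero. If $\mathcal Y\neq\mathbb R^d$, this is (C3). If $\mathcal Y=\mathbb R^d$, take $\chi\in C_c^1(\mathbb R^d)$ with $\chi(0)=1$, and apply dominated convergence as $n\to\infty$ to
$$\Big|\int\chi(y/n)\,\nabla_y\cdot(r\phi_F)\,dy\Big|=\frac1n\Big|\int(\nabla\chi)(y/n)\cdot\phi_F\;r\,dy\Big|\le\frac{\|\nabla\chi\|_\infty\|\phi_F\|_\infty}{n}.$$
Integrating (2) now gives
$$\langle F,G\rangle_{\mathcal F_K}=\int\phi_F\cdot w\,d\lambda\qquad\text{for all }F\in\mathcal F_K. \tag{3}$$
If $p\overset{r_x}{=}r$, then $w=0$ $\lambda$-almost everywhere, and $F=G$ yields $D_p(r)=0$.

*Step 2: rectangles.* Conversely, suppose that $G=0$. Fix Borel sets $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$, and an index $i$. For any $f\in\mathcal Z$ and $F\in\mathcal F_K$, adding and subtracting $1_A(x)f(y)$ gives
$$\big|1_A(x)1_B(y)e_i-\phi_F(x,y)\big|\le\big|1_B(y)e_i-f(y)\big|+\kappa\big\|1_A(x)f-F(x)\big\|_{\mathcal Z}. \tag{4}$$
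The first term on the right depends only on $y$, and the second only on $x$. Let $\mu_{\mathcal X}$ and $\mu_{\mathcal Y}$ be the marginals of $\mu$. Since $\int\phi_F\cdot w\,d\lambda=0$ by (3), integrating (4) against $\mu$ gives
$$\Big|\int_{A\times B}w_i\,d\lambda\Big|\le\|1_Be_i-f\|_{L^1(\mu_{\mathcal Y})}+\kappa\,\|1_Af-F\|_{L^1(\mu_{\mathcal X};\mathcal Z)}.$$
By universality of $l$, choose $f$ to make the first norm arbitrarily small. With $f$ fixed, by universality of $K$, choose $F$ to make the second arbitrarily small. Thus the finite signed measure $w_i\,d\lambda$ vanishes on all measurable rectangles, and is therefore zero.

*Step 3: a constant ratio.* By Fubini's theorem, for $r_x$-almost all $x$, the continuous function $\nabla_y(r/p)=-w/p$ vanishes for almost all $y$, hence for all $y$. As $\mathcal Y$ is connected, $r(\cdot|x)/p(\cdot|x)$ is constant. Both densities integrate to one, so the constant is one. ∎

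### 3.1 COMPARISON WITH THE EARLIER PROOF

The printed proof of Jitkrittum et al. (2020) is brief because it imports two theorems. With their proofs included, it has five stages.

1. Construct the witness $g(x)$ for almost every $x$, and use Fubini's theorem for Bochner integrals to write $G=\int K_xg(x)\,dr_x$.
2. Place $g$ in $L^2(r_x;\mathcal Z)$ by (A3). Show that the integral operator of $K$ is injective on this space, by identifying it with the adjoint of a dense inclusion.
3. For each $x$, build a second Stein feature from the score of $r$. Show that it is Bochner integrable, and that its mean is zero by integration by parts.
4. Subtract this feature to express $g(x)$ through the integral operator of $l$ on $L^2(r(\cdot|x);\mathbb R^d)$. Apply the injectivity theorem again, on each of these spaces.
5. Conclude that $r/p$ is constant.

Our proof keeps the integration by parts, in scalar form, and the last stage. Everything else is replaced by inequality (4) and the fact that rectangles determine a measure. It uses no integral operator, and its only RKHS-valued integral is the one that defines $G$. Each kernel's density property is used for a single measure.

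The earlier route also needs a hypothesis that is absent from the statement. For stage 3, Theorem 2.2 of Chwialkowski et al. (2016) assumes that the second Stein feature has a finite second moment. This does not follow from (A1)–(A4), as Section A.2 shows. The gap can be repaired with a cutoff such as the one in Step 1. Our proof never forms that feature.

## 4 NECESSITY OF THE MOMENT CONDITION

Assumption 2 enters the proof only by making $\mu$ finite. The next result shows that universality alone cannot do without it, even for densities that ignore the covariate.

**Proposition 2** (Failure without a first moment). *Let $\mathcal Y=\mathbb R$, and let $p$ and $r$ satisfy (C1) and not depend on $x$. Assume that*
$$\mathbb E_{xy}|s_p|<\infty\qquad\text{and}\qquad\mathbb E_{xy}|\nabla_y\log(p/r)|=\infty .$$
*Then there is a $C_0$-universal kernel $l$ satisfying (C2) such that, for every $C_0$-universal $K$, assumption 3 of Theorem 1 holds and $D_p(r)=0$, although $p\ne r$.*

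The proof is in Section A.1 (appendix). An example is $p\propto e^{-y^2}$ and $r\propto e^{-y^2}(2+\sin e^{y^2})$. Here $|w|$ is a multiple of $|y\cos e^{y^2}|$, which is not integrable.

Thus, for distinct covariate-free densities on $\mathbb R$ with $\mathbb E_{xy}|s_p|<\infty$, assumption 2 holds exactly when every pair of $C_0$-universal kernels satisfying (C2) tells them apart.

## 5 CONCLUSION

We have proved that the KCSD distinguishes conditional densities by testing one vector measure on rectangles. The argument starts from the definition of universality and applies to general operator-valued kernels. It needs no assumption on the conditional witness, and only a first moment of the score difference. The further results of Jitkrittum et al. (2020), on asymptotic distributions and finite sets of test locations, take this theorem as an input. We have not revisited them.

# Supplementary

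The proof of Theorem 1 does not depend on anything below. In the examples, $\mathcal X=\mathbb R$ and $K=kI$ with $k$ Gaussian. This kernel is $C_0$-universal (Carmeli et al., 2010, Example 14).

## A PROOFS

### A.1 PROOF OF PROPOSITION 2

We use the classical observation that a discontinuous linear functional has a dense null space.

Let $\mathcal H$ be the RKHS of the twice continuously differentiable kernel $l_0(y,y')=(1+|y-y'|)e^{-|y-y'|}$. It is the Sobolev space $H^2(\mathbb R)$ with an equivalent norm. In particular, it contains $C_c^\infty(\mathbb R)$, its elements are $C^1$ and vanish at infinity, and $\|h\|_\infty+\|h'\|_\infty\le C\|h\|_{\mathcal H}$. Since $\mathbb E_{xy}|s_p|<\infty$, the functional
$$\Lambda h:=\int(s_ph+h')\,r\,dy$$
is bounded on $\mathcal H$.

For $h\in C_c^\infty(\mathbb R)$, integration by parts gives $\Lambda h=\int hw\,dy$. The function $w$ is continuous and $\int|w|\,dy=\infty$. Hence there are $h_n\in C_c^\infty(\mathbb R)$ with $\Lambda h_n=1$ and $\|h_n\|_\infty\to0$.

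Let $\mathcal F_l:=\ker\Lambda$. Its kernel is $l(y,y')=l_0(y,y')-u(y)u(y')$, where $u\in\mathcal H$ is a unit vector orthogonal to $\ker\Lambda$. Thus (C2) holds. Each $h\in C_c^\infty(\mathbb R)$ is the uniform limit of the functions $h-(\Lambda h)h_n\in\mathcal F_l$. As $C_c^\infty(\mathbb R)$ is dense in $L^2$ of every probability measure, $l$ is $C_0$-universal.

Finally, let $K$ be $C_0$-universal. We have $\|\xi(x,y)\|_{\mathcal Z}\le C(1+|s_p(y)|)$, and $\sup_x\|K_x\|<\infty$ by the uniform boundedness principle. So assumption 3 holds. By (1), for every $F\in\mathcal F_K$,
$$\langle F,G\rangle_{\mathcal F_K}=\int\Lambda\big(F(x)\big)\,dr_x=0 .$$
Therefore $G=0$. ∎

### A.2 THE SECOND MOMENT IN SECTION 3.1

Take $l(y,y')=e^{-(y-y')^2/2}$ on $\mathbb R$ and $p=r\propto e^{-y^2}(2+\sin e^{y^2/2})$. The Stein features of $p$ and $r$ coincide, and $\|\xi\|_{\mathcal Z}^2=1+s_p^2$, where
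$$s_p(y)=-2y+\frac{y\,e^{y^2/2}\cos e^{y^2/2}}{2+\sin e^{y^2/2}}.$$
Assumptions (A1) and (A2) are clear. Since $\mathbb E_{xy}|s_p|<\infty$, (A4) holds. The cutoff in Step 1 shows that $g=0$, so (A3) holds.

However, the substitution $t=e^{y^2/2}$ gives
$$\int_1^\infty y^2\cos^2(e^{y^2/2})\,dy\ge\int_{\sqrt e}^\infty\frac{\cos^2t}{t}\,dt=\infty .$$
Hence $\mathbb E_{xy}\|\xi\|_{\mathcal Z}^2=\infty$.

## B THE REGULARITY CONVENTIONS

**Connectedness is needed** Suppose that $\mathcal Y$ has two components and that $r/p$ takes a different constant value on each. Then $w=0$. Under the remaining hypotheses, (3) gives $D_p(r)=0$ although $p\neq r$.

**A boundary condition is needed** On $\mathcal Y=(0,1)$, take
$$p(y)=r(y)=\frac1{\pi\sqrt{y(1-y)}},\qquad l(y,y')=\frac{e^{-(y-y')^2/2}}{r(y)r(y')}.$$
The elements of $\mathcal F_l$ are the functions $h/r$ with $h$ in the Gaussian RKHS, and they vanish at both endpoints. They approximate every function in $C_c(0,1)$ uniformly, because $1/r$ is bounded and the Gaussian RKHS is dense in $C[0,1]$. So $l$ is $C_0$-universal.

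Since $\langle h/r,\xi\rangle_{\mathcal Z}=h'/r$, the feature $\xi$ is bounded, and (A1)–(A4) all hold. Yet $F(x):=k(0,x)\,h/r$ gives
$$\langle F,G\rangle_{\mathcal F_K}=\big(h(1)-h(0)\big)\int k(0,x)\,dr_x,$$
which is nonzero for a suitable $h$. Thus $D_p(r)>0$ although $p=r$.

**Densities that vanish on the boundary** Chwialkowski et al. (2016) work with densities that tend to zero at the boundary of $\mathcal Y$. Under assumption 2, this implies (C3) whenever $g(x)$ exists as a Bochner integral for almost all $x$.

Indeed, for almost all $x$ and every $h\in\mathcal F_l$, both $rh$ and $\partial_i(rh)=r\langle he_i,\xi\rangle_{\mathcal Z}-hw_i$ are integrable over $\mathcal Y$. They are then integrable on almost every line parallel to $e_i$. Such a line meets $\mathcal Y$ in countably many open intervals, and on each of them $rh$ has limits at both ends. The limit is zero at a finite end because $r\to0$ and $h$ is bounded. It is zero at an infinite end because $rh$ is integrable. Hence $\int_{\mathcal Y}\partial_i(rh)\,dy=0$, and summing over coordinates gives (C3).

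**Differentiability of $r$ suffices** Suppose that $r(\cdot|x)$ is differentiable everywhere, with a possibly discontinuous gradient. By assumption 2, $\nabla_yr=rs_p-w$ is locally integrable for almost all $x$. The fundamental theorem of calculus holds on a compact interval for any everywhere differentiable function with integrable derivative (Rudin, 1987, Theorem 7.21). Applying it on lines gives $\int\partial_i(r\psi)\,dy=0$ for all $\psi\in C_c^1(\mathcal Y)$.

This justifies the integration by parts in Step 1. Replacing $\psi$ by $\psi/p$ shows that $-w/p$ is the distributional gradient of the continuous function $r/p$. If it vanishes almost everywhere, then $r/p$ is constant, as Step 3 requires.
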